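# The Sparse Covariance Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fraction of a standard normal sample in $\mathbb R^d$ is replaced by centered normal vectors with an unknown covariance matrix. For every dimension, contamination proportion and spectrum, we determine the sample size needed to detect the contamination, up to logarithmic factors. The answer is an explicit function of the eigenvalues, and it is attained by one test that knows none of the parameters of the alternative. The detection boundaries of Arias-Castro and Huang (2018) are the case $d=1$.

## 1 Introduction

An effect that reaches only a small part of a population may change its dispersion and leave its mean intact. Arias-Castro and Huang [1] studied this situation for scalar observations, in the framework of Ingster [15] and Donoho and Jin [13]. With vector observations, the effect can inflate some directions and shrink others, and these directions are rarely known.

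Let $X_1,\dots,X_n\in\mathbb R^d$ be iid from
$$(1-\varepsilon)\,\mathcal N(0,I)+\varepsilon\,\mathcal N(0,\Sigma),$$
where $\Sigma$ is positive definite. We test
$$\mathcal H_0:\varepsilon=0\quad\text{versus}\quad \mathcal H_1:\ 0<\varepsilon\le 1/2,\ \ \Sigma\ne I .$$
Limits are taken as $n\to\infty$, with $d,\varepsilon,\Sigma$ depending arbitrarily on $n$. A test is *asymptotically powerful* if the sum of its two error probabilities tends to 0, and *asymptotically powerless* if that sum has limit inferior at least 1. We write $\ell=\log(nd)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Put $A=\Sigma-I$. List the eigenvalues of $\Sigma$ as $\lambda_i=1+a_i$ with $|a_1|\ge\dots\ge|a_d|$, breaking ties in any way. For $0\le s\le d$, the *$s$-th flattening* of $\Sigma$ is
$$\Sigma_s=\operatorname{diag}(\lambda_1,\dots,\lambda_s,\tau_s,\dots,\tau_s),\qquad \tau_s=\text{the average of }\lambda_{s+1},\dots,\lambda_d .$$
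For a positive definite $\Gamma$ with eigenvalues $\gamma_i$, define
$$\psi(\Gamma)=\min_q\ \varepsilon^{1+q}\prod_i\gamma_i^{-q/2}(1+q-q\gamma_i)^{-1/2},\qquad h(\Gamma)=\psi(\Gamma)\min\{1,\|\Gamma-I\|_F^2\},\tag{1}$$
where the minimum is over those $q\in[0,1]$ for which every $1+q-q\gamma_i$ is positive. With $\psi_s=\psi(\Sigma_s)$ and $h_s=h(\Sigma_s)$, set
$$\rho=\min\left\{\varepsilon,\ \ \max_{0\le s\le d}\frac{h_s}{1+sd}+\frac{\varepsilon^2\|A\|_F^2}{d}+\frac{h_1\|A\|^2}{d}+\frac{h_d\|A\|_F^4}{d^2}\right\}.\tag{2}$$

We prove that the sample size needed for detection is $1/\rho$, up to logarithmic factors.

**(a)** If $n\rho\le\ell^{-25}$, every test is asymptotically powerless against the least favorable orientation of $\Sigma$, even if $\varepsilon$ and the eigenvalues are known (Theorem 1).

**(b)** If $n\rho\ge\ell^{25}$, a single test depending only on $n$ and $d$ is asymptotically powerful (Theorem 2).

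The test in (b) combines four procedures. For $J\subset[n]$, let $X_J$ be the $d\times|J|$ matrix with columns $X_i$, $i\in J$. Let $M_J=X_JX_J^\top-|J|I$, and let $\langle\cdot,\cdot\rangle$ be the trace inner product.

- The *chi-squared test* rejects when $|\operatorname{tr}M_{[n]}|\ge\ell\sqrt{nd}$.
- The *Frobenius test* rejects when $\langle M_J,M_{J'}\rangle\ge\ell nd$, where $J,J'$ are fixed disjoint sets of size $\lfloor n/2\rfloor$. It is a split-sample version of the test of Cai and Ma [9].
- The *scan test* rejects when, for some $j\ge1$, some set $J$ of size $j$ satisfies $\|X_J^\top X_J-dI\|\ge\ell^2(j+\sqrt{jd})$, or some disjoint sets $J,J'$ of size $j$ satisfy $\langle M_J,M_{J'}\rangle\ge\ell^3(j^2+j^{3/2}d)$.
- The *higher criticism test* uses the class $\mathcal C_s$ of regions $\{x:x^\top Hx+y|x|^2>z\}$ with $\operatorname{rank}H\le s$ and $y,z\in\mathbb R$. With $P=\mathcal N(0,I)$ and $P_n$ the empirical distribution, it rejects when, for some $0\le s\le d$ and $\Omega\in\mathcal C_s$,
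$$\sqrt n\,\big(P_n(\Omega)-P(\Omega)\big)>\ell\sqrt{(1+sd)P_n(\Omega)} .$$

The closest earlier work is [1], which finds the boundary for $d=1$ in three parameterized regimes. Cai, Jeng and Jin [8] treat a fixed variance together with a shift in mean. Cai and Wu [10] and Kotekal [17] give boundary formulas for general sparse mixtures. Their lower bounds concern a specified alternative, so they do not measure the cost of unknown eigenvectors, which here can be a power of $n$. Verzelen and Arias-Castro [21] study high-dimensional mixtures whose components differ in mean. When *every* observation has covariance $\Sigma$, the problem is treated by Cai and Ma [9], Onatski, Moreira and Hallin [20] and Ke [16]. Diakonikolas and Kane [12] test a covariance in the presence of contamination, which for them is a nuisance and not the signal. We know of no earlier characterization of the present problem for a general spectrum in growing dimension.

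We have not optimized the exponent 25, and we make no claim of computational efficiency. Explicit detection boundaries are derived in Section 4.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is sufficiently large. Case distinctions are made along subsequences. In any dimension, $P$ is the standard normal law, $\mathbb E_0$ is expectation for iid observations from $P$, $Q_\Gamma=\mathcal N(0,\Gamma)$ and $L_\Gamma=dQ_\Gamma/dP$.

## 2 The likelihood ratio test

We give the eigenvectors the uniform prior. The likelihood ratio test minimizes the resulting average risk, so its risk bounds from below the worst-case risk of every test.

**Theorem 1.** *Suppose $n\rho\le\ell^{-25}$. Under the alternative, replace $\Sigma$ by $U\Sigma U^\top$, where $U$ is Haar distributed on $O(d)$ and common to all observations. Then the total variation distance between the null and alternative laws of the sample tends to 0. In particular, every test is asymptotically powerless.*

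The proof is a truncated second moment calculation over subsets of the contaminated observations. For a subset of a given size, we show that all but the leading eigenvalues may be replaced by their average. Sections 2.1 and 2.2 provide the tools.

### 2.1 A single observation

A centered quadratic form $Y$ in standard normal variables satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/15$, and Cauchy–Schwarz then gives
$$\mathbb P(Y\ge0)\ge c_0,\qquad \mathbb P(Y\le0)\ge c_0,\qquad c_0=1/60.\tag{3}$$

**Lemma 1.** *Let $g=1+\log(1/\varepsilon)$. For every positive definite $\Gamma$:*

1. *$\varepsilon^2\le\psi(\Gamma)\le\varepsilon$ and $\psi(\Gamma)\le2\varepsilon^2+4h(\Gamma)$;*
2. *if $\psi(\Gamma)<\varepsilon$, then $\|\Gamma-I\|_F\le Cg$;*
3. *$\psi(\Gamma)\le Cg^4\,\varepsilon\,\mathbb E_{Q_\Gamma}\min(1,\varepsilon L_\Gamma)$.*

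*Proof.* The expression minimized in (1) equals $\mathbb E_0(\varepsilon L_\Gamma)^{1+q}$. Jensen's inequality and the choice $q=0$ give $\varepsilon^2\le\psi\le\varepsilon$. Put $b_i=\gamma_i-1$. If $\|\Gamma-I\|_F\le1/2$, then $q=1$ gives $\psi\le\varepsilon^2\prod(1-b_i^2)^{-1/2}\le2\varepsilon^2$. Otherwise $\psi\le4h$. This proves part 1.

Under $Q_\Gamma$, with $Z_i$ iid standard normal,
$$Y:=\log(\varepsilon L_\Gamma)=\log\varepsilon+\tfrac12\sum_i\big(b_iZ_i^2-\log(1+b_i)\big),$$
and $\psi=\varepsilon\min_q\mathbb Ee^{qY}$. If $\psi<\varepsilon$, Jensen's inequality gives $\mathbb EY<0$, so $\sum(b_i-\log(1+b_i))\le2g$. Since $x-\log(1+x)\ge c\min(x^2,|x|)$ for $x>-1$, part 2 follows.

For part 3, let $q$ be a minimizer and let $\mathbb P_q$ be the law tilted by $e^{qY}$. Then
$$\mathbb E\min(1,e^Y)=(\psi/\varepsilon)\ \mathbb E_q\min\big(e^{-qY},e^{(1-q)Y}\big).$$
Under $\mathbb P_q$, the variable $Y-\mathbb E_qY$ is distributed as $\frac12\sum\tilde b_i(Z_i^2-1)$, where $\tilde b_i=b_i/(1-qb_i)\ge b_i$. If $q=0$ then $\mathbb E_qY\ge0$, and if $q=1$ then $\mathbb E_qY\le0$. In both cases the last expectation in the display is at least $c_0$, by (3).

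If $0<q<1$, then $\mathbb E_qY=0$, and it suffices to show $p:=\mathbb P_q(|Y|\le1)\ge cg^{-4}$. We have
$$\sum\big(\tilde b_i-\log(1+\tilde b_i)\big)\le\sum\big(\tilde b_i-\log(1+b_i)\big)\le2g,$$
so $|\tilde b|\le Cg$. We may assume $p\le c_0/2$. By (3), $Y$ clipped to $[-1,1]$ then has variance at least $c$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
$$c\le\mathbb E\big[|\nabla Y|^2;\,|Y|\le1\big]\le\sqrt3\,|\tilde b|^2\sqrt p.\qquad\square$$

### 2.2 Flattening the spectrum

For a $D\times D$ covariance $\Gamma$, let $\bar Q^m_\Gamma=\mathbb E_U\,Q_{U\Gamma U^\top}^{\otimes m}$, and let $\bar L^m_\Gamma$ be its density with respect to $P^{\otimes m}$. Write
$$\mu\preceq_{\eta,p}\nu\quad\text{if}\quad\mu(E)\le e^\eta\nu(E)+p\ \text{ for all events }E.$$
This is the comparison used in differential privacy [14]. It is equivalent to $\int(d\mu-e^\eta d\nu)_+\le p$, and it holds whenever $\mu(d\mu/d\nu>e^\eta)\le p$. We use two immediate properties.

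- *Chaining.* Successive comparisons with parameters $(\eta_i,p_i)$, $\eta_i\ge0$, give one with parameters $(\sum\eta_i,\ e^{\sum\eta_i}\sum p_i)$.
- *Embedding.* If $\bar Q^m_\Gamma\preceq_{\eta,p}\bar Q^m_{\Gamma'}$, then $\bar Q^m_{\Lambda\oplus\tau\Gamma}\preceq_{\eta,p}\bar Q^m_{\Lambda\oplus\tau\Gamma'}$ for every covariance $\Lambda$ and every $\tau>0$. Indeed, rescaling, appending independent coordinates and rotating at random is a Markov kernel.

We treat first many small deviations from the identity, and then one deviation that may be large.

**Lemma 2.** *Let $B$ be a symmetric $D\times D$ matrix with $\operatorname{tr}B=0$. If $\|B\|$, $m\|B\|^2/D$ and $\|B\|_F^2/D$ are below a sufficiently small absolute constant, then*
$$\mathbb E_0(\bar L^m_{I+B})^2\le\exp\big(Cm^2\|B\|_F^4/D^2\big).$$

*Proof.* We may assume that $B$ is diagonal and nonzero, so $D\ge2$. Gaussian integration gives
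$$\mathbb E_0(\bar L^m_{I+B})^2=\mathbb Ee^{mF(U)},\qquad F(U)=-\tfrac12\log\det(I-BB'),\quad B'=UBU^\top .$$
Since $B$ commutes with a reflection, we may take $U$ Haar on $SO(D)$. This measure satisfies a logarithmic Sobolev inequality with constant $C/D$ for the Frobenius metric [18, Ch. 5]. Consequently a $K$-Lipschitz function is sub-Gaussian about its mean with variance proxy $CK^2/D$. Also, by Bobkov and Götze [4], every smooth $f$ satisfies
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp\big(C|\nabla f|^2/D\big).$$

*Fluctuations of $F$.* For skew-symmetric $W$, the derivative of $F(e^{xW}U)$ at $x=0$ is
$$\tfrac12\operatorname{tr}\Big(W\big[(I-B'B)^{-1}B'B-(I-BB')^{-1}BB'\big]\Big).$$
Thus $|\nabla F|\le2G$, where $G(U)=\|BUB\|_F$. The function $G$ is $\|B\|^2$-Lipschitz, and $\mathbb EG^2=\|B\|_F^4/D$. Using $G^2\le2\mathbb EG^2+2(G-\mathbb EG)^2$ and the smallness of $m\|B\|^2/D$, we obtain
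$$\mathbb Ee^{m(F-\mathbb EF)}\le\mathbb Ee^{Cm^2G^2/D}\le\exp\big(Cm^2\|B\|_F^4/D^2\big).$$

*Mean of $F$.* We have $\mathbb EF\le\log\mathbb Ee^F=\log\mathbb E_0(\bar L^1_{I+B})^2$, and $\bar L^1_{I+B}$ is a radial function. The Laguerre generating function reads $L_{(1+z)I}=\sum_Nz^Np_N$ for $|z|<1$. Here $(p_N)$ is an orthogonal basis of the radial functions in $L^2(P)$, and $\mathbb E_0p_N^2=(D/2)_N/N!$, with $(x)_N$ the rising factorial. Moreover,
$$\mathbb E_0\big[\bar L^1_{I+B}L_{(1+z)I}\big]=\det(I-zB)^{-1/2}=:1+\sum_{N\ge2}e_Nz^N .$$
Parseval's identity therefore gives
$$\mathbb E_0(\bar L^1_{I+B})^2=1+\sum_{N\ge2}e_N^2\,\frac{N!}{(D/2)_N}.$$

For complex $z$ with $|z|\le1/(2\|B\|)$, the trace condition gives $|\det(I-zB)|^{-1}\le\exp(|z|^2\|B\|_F^2)$. Cauchy's estimate on the circle of radius $\min\{\sqrt N/\|B\|_F,\,1/(2\|B\|)\}$ yields
$$e_N^2\le(e\|B\|_F^2/N)^N+(4e\|B\|^2)^N .$$
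For $N\ge2$ we have $N!/(D/2)_N\le\min\{(2N/D)^N,\,8/D^2\}$. Summing the two resulting geometric series gives $\mathbb EF\le C\|B\|_F^4/D^2$. $\square$

**Lemma 3.** *Let $\Gamma=\operatorname{diag}(\lambda,1,\dots,1)$ be $D\times D$ with $\lambda>0$. Put $\theta=\max(1,\lambda)$ and $\tau=1+(\lambda-1)/D$. If $t\ge\max(2,\log D)$ and $\theta^2(m+t)/D$ is below a sufficiently small absolute constant, then*
$$\bar Q^m_\Gamma\preceq_{\eta,\,4e^{-t}}\bar Q^m_{\tau I},\qquad\eta=C\theta^2\sqrt{mt(m+t)}/D .$$

*Proof.* Put $a=\lambda-1$, $\xi=a/\lambda$ and $\zeta=\sqrt{(m+t)/D}$. Then $|a|\le\theta$, $\theta\zeta$ is small, and $\tau\in[1/2,2]$. Write $\mu=\bar Q^m_\Gamma$ and $\nu=\bar Q^m_{\tau I}$. If $g_1,\dots,g_m$ are the squared singular values of the $D\times m$ data matrix, then
$$\log\frac{d\mu}{d\nu}=f(g):=\text{const}+\log\mathbb E\exp\Big(\frac\xi2\sum_{i\le m}g_iu_i^2\Big)-\frac12\Big(1-\frac1\tau\Big)\sum_{i\le m}g_i,$$
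where $u$ consists of the first $m$ coordinates of a uniform point on the unit sphere of $\mathbb R^D$.

With probability at least $1-2e^{-t}$, the singular values of a standard normal $D\times m$ matrix $Z$ lie within $\sqrt m+\sqrt{2t}$ of $\sqrt D$ [11]. The Gram matrix of the data is distributed as $\tau Z^\top Z$ under $\nu$. Under $\mu$ it is distributed as $Z^\top Z+azz^\top$, where $z^\top$ is the first row of $Z$, and $|z|\le\sqrt m+\sqrt{2t}$ with probability at least $1-e^{-t}$. Hence, for an absolute constant $C_1$, the box
$$\mathcal B=\{g:\ |g_i-D|\le C_1\zeta D\text{ for all }i\}$$
satisfies $\nu(\mathcal B^c)\le2e^{-t}$ and $\mu(\mathcal B^c)\le3e^{-t}$.

*The gradient on $\mathcal B$.* Let $\mathbb E_\pi$ denote expectation under the density
$$\pi(u)\propto(1-|u|^2)_+^{(D-m-2)/2}\exp\Big(\frac\xi2\sum g_iu_i^2\Big),$$
so that $2\,\partial f/\partial g_i=\xi\,\mathbb E_\pi u_i^2-(1-1/\tau)$. On $\mathcal B$, both $D-m-\xi g_i$ and $D-m-2-\xi g_i$ equal $(D/\lambda)(1+O(\theta\zeta))$. Thus $\pi$ is even and $-\nabla^2\log\pi\succeq\frac{D}{2\lambda}I$. By the Brascamp–Lieb moment inequality [6, Thm. 5.1], the second and fourth moments of $u_i$ are at most those of $\mathcal N(0,2\lambda/D)$.

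The integral of $\partial_i[u_i(1-|u|^2)\pi(u)]$ vanishes, which gives
$$(D-m-\xi g_i)\,\mathbb E_\pi u_i^2=1-\mathbb E_\pi|u|^2-\xi g_i\,\mathbb E_\pi\big[u_i^2|u|^2\big]=1+O(\theta^2\zeta^2).$$
Therefore $\xi\,\mathbb E_\pi u_i^2=(a/D)(1+O(\theta\zeta))$. Since $1-1/\tau=a/D+O(\theta^2/D^2)$, the leading terms cancel, and
$$|\partial f/\partial g_i|\le C\theta^2\zeta/D\quad\text{on }\mathcal B .$$

*Concentration.* Define $\tilde f$ by clipping each singular value to the range allowed by $\mathcal B$ before evaluating $f$. The vector of ordered singular values is 1-Lipschitz in the Frobenius norm. Hence $\tilde f$ is a $K$-Lipschitz function of the data, where $K=C\theta^2\zeta\sqrt{m/D}$, and we may take $6/D\le K\le1$.

Let $\bar f=\mathbb E_\nu\tilde f$. By Gaussian concentration, the event $\mathcal B\cap\{\tilde f\ge\bar f-2K\sqrt t\}$ has $\nu$-probability at least $1-3e^{-t}$. Since $\mathbb E_\nu e^f=1$, it follows that $\bar f\le2K\sqrt t+6e^{-t}\le3K\sqrt t$. Taking $y=\sqrt t/K\ge1$ and $\eta=11K\sqrt t$, we get
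$$\mu\big(\mathcal B\cap\{f>\eta\}\big)\le e^{-y\eta}\,\mathbb E_\nu e^{(1+y)\tilde f}\le\exp\big(-y\eta+(1+y)\bar f+(1+y)^2K^2\big)\le e^{-t}.$$
Thus $\mu(f>\eta)\le4e^{-t}$. $\square$

**Lemma 4.** *Let $\Gamma=I+B$ be $D\times D$ and positive definite, with $\operatorname{tr}B=0$ and $D\le e^\ell$. Suppose that*
$$\ell\le t\le4m\ell,\qquad m\|B\|^2\le\ell^{-20}D,\qquad m\|B\|_F^2\le\ell^{-10}D\sqrt t .$$
*Then $\bar Q^m_\Gamma\preceq_{t/\ell^2,\,e^{-t}}P^{\otimes m}$.*

*Proof.* The assumptions imply $\|B\|_F^2\le\ell^{-9}D$. Order the eigenvalues $b_i$ of $B$ by decreasing modulus, and let $r$ be the number with $|b_i|>\ell^{-3}$. Then $r\le D/2$. In this proof, $\Gamma_i$ is the $i$-th flattening of $\Gamma$ and $\tau_i$ is the corresponding average. We have $\Gamma_0=I$, and $|\tau_i-1|\le\|B\|_F/\sqrt{D-i}\le1/2$ for $i\le r$.

*From $\Gamma$ to $\Gamma_r$.* The matrix $B_*=\operatorname{diag}\big((1+b_i)/\tau_r-1\big)_{i>r}$ has trace zero and satisfies
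$$\|B_*\|\le4\min(\ell^{-3},\|B\|),\qquad\|B_*\|_F\le2\|B\|_F .$$
With $q=6\ell^2$, Lemma 2 applies to $qB_*$. The Ornstein–Uhlenbeck operator with correlation $q^{-1/2}$ maps $\bar L^m_{I+qB_*}$ to $\bar L^m_{I+B_*}$. By Nelson's theorem [19], it is a contraction from $L^2$ to $L^{1+q}$. Hence
$$\log\mathbb E_0(\bar L^m_{I+B_*})^{1+q}\le Cq^5m^2\|B\|_F^4/D^2\le t .$$
By Markov's inequality, the event $\{\bar L^m_{I+B_*}>e^{t/(2\ell^2)}\}$ has $\bar Q^m_{I+B_*}$-probability at most $e^{-2t}$. Embedding gives
$$\bar Q^m_\Gamma\preceq_{t/(2\ell^2),\,e^{-2t}}\bar Q^m_{\Gamma_r}.$$

*From $\Gamma_i$ to $\Gamma_{i-1}$, for $1\le i\le r$.* Apply Lemma 3 in dimension $D-i+1$, with $\lambda=(1+b_i)/\tau_i$ and with $3t$ in place of $t$. Here $\theta\le4\ell^3|b_i|$ and $m+3t\le13m\ell$, so $\theta^2(m+3t)\le C\ell^{-13}D$, as required. Embedding gives
$$\bar Q^m_{\Gamma_i}\preceq_{\eta_i,\,4e^{-3t}}\bar Q^m_{\Gamma_{i-1}},\qquad\eta_i\le C\ell^7b_i^2\,m\sqrt t/D .$$

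Finally, $\sum\eta_i\le C\ell^{-3}t\le t/(2\ell^2)$. Chaining the comparisons leaves a remainder of at most $e^{t/\ell^2}(e^{-2t}+4De^{-3t})\le e^{-t}$. $\square$

### 2.3 Proof of Theorem 1

If $n\varepsilon\le1/\ell$, then with probability tending to 1 no observation is contaminated, and we are done. So assume $n\varepsilon>1/\ell$. Then $\varepsilon\ge e^{-2\ell}$, and the hypothesis gives, for all $s$,
$$nh_s\le\frac{1+sd}{\ell^{25}},\qquad n\varepsilon^2\|A\|_F^2\le\frac d{\ell^{25}},\qquad nh_1\|A\|^2\le\frac d{\ell^{25}},\qquad nh_d\|A\|_F^4\le\frac{d^2}{\ell^{25}}.\tag{4}$$

**Truncation.** Let $\mathbb P_1$ be the law under the alternative, $L$ the likelihood ratio of the sample, and $S$ the set of contaminated indices. Abbreviate $\bar L_j=\bar L^j_\Sigma$, with $\bar L_0=1$. We have $L=\sum_{J\subset[n]}\varepsilon^{|J|}(1-\varepsilon)^{n-|J|}\bar L_{|J|}(X_J)$. Integrating out the observations outside $S$ gives
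$$Y:=\mathbb E_1[L\mid S,X_S]=\sum_{J\subset S}\varepsilon^{|J|}(1-\varepsilon)^{|S|-|J|}\bar L_{|J|}(X_J).$$
As in [7, 2], we truncate on all subsets of the planted set. Let
$$E=\big\{\varepsilon^{|J|}\bar L_{|J|}(X_J)\le1\text{ for all }J\subset S\big\}.$$
Two applications of Jensen's inequality give
$$\mathbb E_0\sqrt L=\mathbb E_1L^{-1/2}\ge\mathbb E_1Y^{-1/2}\ge\mathbb P_1(E)^{3/2}\big(\mathbb E_1[Y;E]\big)^{-1/2}.$$
The total variation distance tends to 0 if this Hellinger affinity tends to 1.

Put $w_j=\mathbb E_0[\bar L_j;\,\varepsilon^j\bar L_j>1]$ and $v_j=\mathbb E_0[\bar L_j^2;\,\varepsilon^j\bar L_j\le1]$, so that $v_0=1$. Given $S\supset J$, the matrix $X_J$ has law $\bar Q^{|J|}_\Sigma$. Hence
$$\mathbb P_1(E^c)\le\sum_{j\ge1}\binom nj\varepsilon^jw_j,\qquad\mathbb E_1[Y;E]\le\sum_{j\ge0}\binom nj\varepsilon^{2j}(1-\varepsilon^2)^{n-j}v_j .$$
With $\phi(x)=\min(x,x^2)$, we have $\varepsilon^jw_j+\varepsilon^{2j}v_j=\mathbb E_0\phi(\varepsilon^j\bar L_j)$. It therefore suffices to prove that, uniformly in $j$,
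$$w_j\le8e^{-3j\ell}\quad\text{and}\quad v_j\le1+o(1)\qquad\text{for }1\le j\le\ell n\varepsilon^2,\tag{5}$$
$$\binom nj\mathbb E_0\phi(\varepsilon^j\bar L_j)\le(C/\ell)^j\qquad\text{for }j>\ell n\varepsilon^2.\tag{6}$$

**Small subsets: proof of (5).** We have $h_0\ge\varepsilon^2\min\{1,d(\tau_0-1)^2\}$. So (4) gives
$$j\|A\|_F^2\le\ell^{-24}d,\qquad jd(\tau_0-1)^2\le\ell^{-24}.$$
Let $t\in[\ell,4j\ell]$. Lemma 4 applied to $\Sigma/\tau_0$ gives $\bar Q^j_\Sigma\preceq_{t/\ell^2,e^{-t}}\bar Q^j_{\tau_0I}$. For $q=2\ell^2$,
$$\mathbb E_0(\bar L^j_{\tau_0I})^{1+q}=\big[\tau_0^{\,q}(1+q-q\tau_0)\big]^{-jd/2}\le e^{q^2jd(\tau_0-1)^2}\le2 .$$
Markov's inequality then gives $\bar Q^j_{\tau_0I}\preceq_{t/\ell^2,e^{-t}}P^{\otimes j}$, and chaining gives $\bar Q^j_\Sigma\preceq_{2t/\ell^2,\,e^{-3t/4}}P^{\otimes j}$. Hence the nonincreasing function $T(u)=\mathbb E_0(\bar L_j-u)_+$ satisfies
$$T(u)\le u^{-3\ell^2/8}+e^{-3j\ell}\qquad\text{for }u\ge u_0:=e^{2/\ell}.$$

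Let $R=\varepsilon^{-j}\in[2^j,e^{2j\ell}]$. For $x>R$ we have $x\le4(x-\sqrt R)$, so $w_j\le4T(\sqrt R)\le8e^{-3j\ell}$. For $0\le x\le R$ we have
$$x^2\le u_0x+u_0(x-u_0)_++2\int_{u_0}^R(x-u)_+\,du .$$
Thus $v_j\le u_0+u_0T(u_0)+2\int_{u_0}^RT(u)\,du\le1+C/\ell$.

**Large subsets: proof of (6).** We will find an index $s$ such that
$$nh_s\le j/\ell\qquad\text{and}\qquad\mathbb E_0\phi(\varepsilon^j\bar L_j)\le e^{8j/\ell}\psi_s^{\,j}+2e^{-4j\ell}.\tag{7}$$
Lemma 1 then gives $n\psi_s\le2n\varepsilon^2+4nh_s\le6j/\ell$, and (6) follows from $\binom nj\le\min\{(en/j)^j,e^{j\ell}\}$.

We have $\phi(x)\le x^{1+q}$ for all $q\in[0,1]$. Jensen's inequality over $U$ therefore shows that, for every $\Gamma$,
$$\mathbb E_0\phi(\varepsilon^j\bar L^j_\Gamma)\le\psi(\Gamma)^j.\tag{8}$$
If $nh_d\le j/\ell$, this proves (7) with $s=d$. Otherwise, (4) gives
$$j\le2\ell^{-24}d^2,\qquad j\|A\|_F^4\le\ell^{-24}d^2,\tag{9}$$
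and in particular $d\ge2$. Let $s\ge0$ be the smallest index such that $nh_{s+1}>j/\ell$ or $s=\lfloor d/2\rfloor$. Then $nh_s\le j/\ell$, by minimality if $s\ge1$ and by (4) if $s=0$. By (4) or (9), we also have
$$j\le4\ell^{-24}(s+1)d.\tag{10}$$

If $\psi_s=\varepsilon$, then (7) follows from $\phi(x)\le x$. Suppose that $\psi_s<\varepsilon$. We claim that
$$j\,a_{s+1}^2\le C\ell^{-22}d.\tag{11}$$
If $s=0$, this follows from $j<\ell nh_1$ and the third inequality in (4). If $s\ge1$, Lemma 1 gives $s\,a_{s+1}^2\le\|\Sigma_s-I\|_F^2\le C\ell^2$, and (10) proves the claim.

Let $\Gamma=\operatorname{diag}(\lambda_{s+1},\dots,\lambda_d)/\tau_s$, of dimension $D\ge d/2$. By (9), $|\tau_s-1|\le\|A\|_F/\sqrt D\le1/2$. Thus $\|\Gamma-I\|\le4|a_{s+1}|$ and $\|\Gamma-I\|_F\le2\|A\|_F$. By (9) and (11), Lemma 4 applies with $m=j$ and $t=4j\ell$. After embedding, it gives
$$\mathbb E_0\big(\bar L_j-e^{4j/\ell}\bar L^j_{\Sigma_s}\big)_+\le e^{-4j\ell}.$$
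The function $\phi$ is increasing and 2-Lipschitz, and $\phi(yx)\le y^2\phi(x)$ for $y\ge1$. Together with (8) for $\Sigma_s$, this proves (7), and hence the theorem. $\square$

## 3 Other tests

We now analyze the four procedures of the introduction and show that their union matches Theorem 1. Write $k=n\varepsilon$.

### 3.1 The chi-squared and Frobenius tests

Both tests depend on the data only through the sample covariance.

**Proposition 1.** *Both tests have Type I error tending to 0. Suppose that $k\to\infty$. The Frobenius test is asymptotically powerful if $n\varepsilon^2\|A\|_F^2\ge\ell^2d$. The chi-squared test is asymptotically powerful if $n\varepsilon^2(\operatorname{tr}A)^2\ge\ell^5d$ and $\|A\|_F^2\le2\ell^4d$.*

*Proof.* For any $\varepsilon\in[0,1]$, the matrix $X_1X_1^\top-I$ has mean $\varepsilon A$. Its covariance operator $V$ on symmetric matrices satisfies
$$\langle H,VH\rangle=2(1-\varepsilon)\|H\|_F^2+2\varepsilon\operatorname{tr}(H\Sigma H\Sigma)+\varepsilon(1-\varepsilon)\langle A,H\rangle^2 .$$
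Since $\|\Sigma\|_F^2\le2d+2\|A\|_F^2$, its Hilbert–Schmidt norm satisfies $\|V\|_{HS}\le4d+5\varepsilon\|A\|_F^2$.

For disjoint sets of size $j$, the statistic $\langle M_J,M_{J'}\rangle$ has mean $j^2\varepsilon^2\|A\|_F^2$ and variance $j^2\|V\|_{HS}^2+2j^3\varepsilon^2\langle A,VA\rangle$. Under the null, its standard deviation is $O(jd)$. Under the alternative,
$$\frac{\text{variance}}{\text{mean}^2}\le x^2+2x,\qquad x=\frac{4d}{j\varepsilon^2\|A\|_F^2}+\frac5{j\varepsilon}.\tag{12}$$
Chebyshev's inequality with $j=\lfloor n/2\rfloor$ proves the claims about the Frobenius test.

The statistic $\operatorname{tr}M_{[n]}$ has mean $n\varepsilon\operatorname{tr}A$ and variance $n\langle I,VI\rangle$. The variance is $2nd$ under the null. Under the stated alternative it is at most $C\ell^4nd+n\varepsilon(\operatorname{tr}A)^2$. This is negligible compared with the squared mean, which is at least $\ell^5nd$. Chebyshev's inequality applies again. $\square$

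### 3.2 The scan test

The scan test looks for a group of observations whose Gram matrix is atypical.

**Proposition 2.** *The scan test has Type I error tending to 0. If $k\to\infty$, it is asymptotically powerful under either of the following conditions:*

1. *$\|A\|_F^2\ge\ell^4(1+d/\sqrt k)$;*
2. *$\|A\|\ge\ell^3(1+\sqrt{d/k})$ and $\|A\|_F^2\le2\ell^4d$.*

*Proof. Under the null.* Fix $J$ of size $j$ and put $t=4j\ell$. Each bound below fails with probability at most $Ce^{-t}$.

By [11], the $\min(j,d)$ singular values $\sigma_i$ of $X_J$ lie within $C\sqrt{j\ell}$ of $\sqrt{\max(j,d)}$. Hence
$$\|X_J^\top X_J-dI\|\le C\ell(j+\sqrt{jd}),\qquad\|M_J\|\le C(d+j\ell).$$
We also claim that $\|M_J\|_F\le C\ell(d\sqrt j+j)$. For $j\le d$, this follows from $\|M_J\|_F\le\sqrt j\,\sigma_1^2+j\sqrt d$. For $j>d$, let $G=\big(\sum_i(\sigma_i-\sqrt j)^2\big)^{1/2}$. This is a 1-Lipschitz function of $X_J$, and $\mathbb E_0G^2\le\mathbb E_0\|M_J\|_F^2/j=d(d+1)$. Gaussian concentration gives $G\le2d+\sqrt{2t}$, and the claim follows from $\|M_J\|_F\le(\sigma_1+\sqrt j)G$.

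Now let $J'$ be a disjoint set of size $j$. Given $X_J$, Bernstein's inequality for Gaussian quadratic forms gives
$$\langle M_J,M_{J'}\rangle\le C\big(\sqrt{jt}\,\|M_J\|_F+t\|M_J\|\big)\le C\ell^2(j^2+j^{3/2}d).$$
By a union bound, the Type I error is at most $C\sum_{j\ge1}n^{2j}e^{-4j\ell}\to0$.

*Under the alternative.* Let $j=\lfloor k/4\rfloor$. With probability tending to 1, there are at least $2j$ contaminated observations. Condition on their indices, and choose disjoint sets $J,J'$ of size $j$ among them.

Under condition 1, apply (12) with $\varepsilon=1$. It gives $\langle M_J,M_{J'}\rangle=(1+o_P(1))\,j^2\|A\|_F^2$, and $j^2\|A\|_F^2\ge c\ell^4(j^2+j^{3/2}d)$.

Under condition 2, we have $\lambda_1=1+\|A\|$. Write $X_J^\top X_J=\sum_i\lambda_iz_iz_i^\top$ with $z_i$ iid $\mathcal N(0,I_j)$. Let $u=z_1/|z_1|$, and let $u'\perp u$ be a unit vector depending only on $z_1$. Then
$$2\|X_J^\top X_J-dI\|\ge\lambda_1|z_1|^2+\sum_{i\ge2}\lambda_i\big[(u^\top z_i)^2-(u'^\top z_i)^2\big].$$
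The sum is centered, with variance at most $4\|\Sigma\|_F^2\le C\ell^4d$. The first term is $(1+o_P(1))\lambda_1j$, and $\lambda_1j\ge c\ell^3(j+\sqrt{jd})$.

In both cases the threshold is exceeded with probability tending to 1. $\square$

### 3.3 The higher criticism test

This test counts observations in regions bounded by quadrics. The factor $1+sd$ pays for the search over $s$ unknown directions.

**Proposition 3.** *The higher criticism test has Type I error tending to 0. It is asymptotically powerful if, for some $s=s_n$, we have $nh_s\ge\ell^{10}(1+sd)$ and $\psi_s\ge\ell^5\varepsilon^2$.*

*Proof. Under the null.* Write $H=H_1H_2^\top$ with $H_1,H_2$ of size $d\times s$. Whether a given point belongs to a region of $\mathcal C_s$ is then decided by the sign of a quadratic polynomial in $2sd+2$ parameters. By Warren's bound [22], $N$ quadratic polynomials in $p$ variables have at most $(CN)^p$ sign patterns. So $\mathcal C_s$ cuts out at most $N_s=(Cn)^{2sd+2}$ subsets from any $2n$ points.

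The Vapnik–Chervonenkis relative deviation inequality [5, Thm. 5.1] states that
$$\mathbb P_0\Big(\exists\,\Omega\in\mathcal C_s:\ \sqrt n\,\big(P_n(\Omega)-P(\Omega)\big)>x\sqrt{P_n(\Omega)}\Big)\le4N_se^{-x^2/4}.$$
With $x=\ell\sqrt{1+sd}$, the sum of these bounds over $s$ tends to 0.

*Under the alternative.* The test is rotation invariant, so take $\Sigma=\Sigma_d$. The assumption gives $n\varepsilon\ge1$, so $\log(1/\varepsilon)\le\ell$. By Lemma 1,
$$c\ell^{-4}\psi_s\le\varepsilon^2\int_0^{1/\varepsilon}Q_{\Sigma_s}(L_{\Sigma_s}>u)\,du .$$
Since $\psi_s\ge\ell^5\varepsilon^2$, the range $u\le2/c_0$ contributes negligibly. Hence there is $u\in[2/c_0,1/\varepsilon]$ for which $\Omega=\{L_{\Sigma_s}>u\}\in\mathcal C_s$ satisfies
$$\varepsilon^2u\,Q_{\Sigma_s}(\Omega)\ge c\ell^{-5}\psi_s .$$

We claim that $Q_\Sigma(\Omega)\ge c_0Q_{\Sigma_s}(\Omega)$. This is clear if $s=d$. Otherwise, given the first $s$ coordinates, membership in $\Omega$ is monotone in the squared norm of the remaining ones, in a direction determined by the sign of $\tau_s-1$. Let $Z\sim\mathcal N(0,I_{d-s})$, $\omega=Z/|Z|$ and $\Lambda=\operatorname{diag}(\lambda_{s+1},\dots,\lambda_d)$. That squared norm is distributed as $\tau_s|Z|^2$ under $Q_{\Sigma_s}$ and as $(\omega^\top\Lambda\omega)|Z|^2$ under $Q_\Sigma$. By (3) applied to $Z^\top(\Lambda-\tau_sI)Z$, the difference $\omega^\top\Lambda\omega-\tau_s$ has the favorable sign, or vanishes, with probability at least $c_0$. Since $\omega$ is independent of $|Z|$ and of the first $s$ coordinates, the claim follows.

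In particular, $Q_\Sigma(\Omega)\ge c_0uP(\Omega)\ge2P(\Omega)$. Let $p$ be the probability of $\Omega$ under the mixture, and let $\Delta=p-P(\Omega)$. Then $\Delta\ge\varepsilon Q_\Sigma(\Omega)/2$. Also $p\le CQ_\Sigma(\Omega)/u$, because $\varepsilon\le1/u$. Therefore
$$n\Delta^2/p\ge c\,n\varepsilon^2u\,Q_\Sigma(\Omega)\ge c\ell^{-5}nh_s\ge\ell^4(1+sd).$$
By Chebyshev's inequality, $|P_n(\Omega)-p|\le\Delta/2$ with probability tending to 1. On that event $P_n(\Omega)\le2p$ and $P_n(\Omega)-P(\Omega)\ge\Delta/2$, so the test rejects. $\square$

### 3.4 The combined test

**Theorem 2.** *The test that rejects when any of the four tests rejects is asymptotically powerful whenever $n\rho\ge\ell^{25}$.*

*Proof.* The Type I error tends to 0 by Propositions 1–3. Under the alternative, $k\ge\ell^{25}$. If $\|A\|_F^2>2\ell^4d$, Proposition 2 applies. So assume $\|A\|_F^2\le2\ell^4d$.

First suppose that
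$$nh_s\ge\ell^{10}(1+sd)\quad\text{for some }s.\tag{13}$$
If $\psi_s\ge\ell^5\varepsilon^2$, Proposition 3 applies. Otherwise $n\varepsilon^2\|\Sigma_s-I\|_F^2\ge\ell^5(1+sd)$. For $s=0$ we have $\|\Sigma_0-I\|_F^2=(\operatorname{tr}A)^2/d$, and the chi-squared test is powerful. For $s\ge1$ we have $\|\Sigma_s-I\|_F\le\|A\|_F$, and the Frobenius test is powerful.

Now suppose that (13) fails. One of the last three summands in (2) is then at least $\ell^{24}/n$.

- If $n\varepsilon^2\|A\|_F^2\ge\ell^{24}d$, the Frobenius test is powerful.
- If $nh_1\|A\|^2\ge\ell^{24}d$, the failure of (13) gives $\|A\|\ge2\ell^3$, and $h_1\le\varepsilon$ gives $\|A\|\ge\ell^{12}\sqrt{d/k}$. So condition 2 of Proposition 2 holds.
- If $nh_d\|A\|_F^4\ge\ell^{24}d^2$, the same reasoning gives $\|A\|_F^2\ge2\ell^4$ and $\|A\|_F^2\ge\ell^{12}d/\sqrt k$. So condition 1 of Proposition 2 holds. $\square$

## 4 Some examples

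Let $\varepsilon=n^{-\beta}$ and $d=n^{\delta+o(1)}$, with $\beta\in(0,1)$ and $\delta\ge0$ fixed. In each example $n\rho=n^{\kappa+o(1)}$. By Theorems 1 and 2, all tests are asymptotically powerless when $\kappa<0$, and the combined test is asymptotically powerful when $\kappa>0$.

**Corollary 1 (one unknown direction).** *Let $\Sigma=I+(\sigma^2-1)vv^\top$ with $|v|=1$, and let $\gamma>0$ be fixed. Then $\kappa$ is as follows.*

| Regime | $\kappa$ |
|---|---|
| $\sigma=n^{-\gamma}$ | $1-\delta-\max(\beta,\,2\beta-\gamma)$ |
| $\sigma=1\pm n^{-\gamma}$ | $1-\delta-2\beta-2\gamma$ |
| $\sigma\ne1$ fixed, $\sigma^2\le2$ | $1-\delta-2\beta$ |
| $\sigma$ fixed, $\sigma^2>2$ | $1-\delta-\beta\sigma^2/(\sigma^2-1)$ |
| $\sigma=n^{\gamma}$ | $1-\beta-(\delta-4\gamma)_+$ |

*Proof.* Put $a=\sigma^2-1$ and $\psi=\psi(\Sigma)$. For $s\ge1$ we have $h_s=\psi\min(1,a^2)$. Each factor in (1) is log-convex in $\gamma_i$, so $\psi_0\le\psi$ and $h_0\le\psi a^2/d$. The first three summands in (2) therefore add up to a quantity of order $\psi a^2/d$. The fourth is at most $\psi a^4/d^2$, and by Lemma 1 either $|a|\le C\ell$ or $\psi=\varepsilon$. It follows that
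$$\rho=n^{o(1)}\min(\varepsilon,\ \psi a^2/d).$$
In the five regimes, (1) shows that $\psi$ equals, up to a factor $n^{o(1)}$, respectively $\min(\varepsilon,\varepsilon^2/\sigma)$, $\varepsilon^2$, $\varepsilon^2$, $\varepsilon^{\sigma^2/(\sigma^2-1)}$ and $\varepsilon$. $\square$

For $d=1$, the first four rows give Theorems 1–3 of [1], together with matching upper bounds. In the last row, transposing the data matrix gives a sparse principal component model, and the exponent agrees with the rate known for that problem [3].

**Corollary 2 (many unknown directions).** *Suppose that $\Sigma$ has $r$ eigenvalues equal to $1+a$, $r$ equal to $1-a$, and the rest equal to 1. Let $a=n^{-\gamma}/2$ and $r=n^{\alpha+o(1)}\le d/2$, with $\alpha>2\gamma\ge0$ fixed. Then*
$$\kappa=1-\beta-2\gamma-\delta+\max\{0,\ \alpha-\beta,\ 2\alpha-2\gamma-\delta\}.$$

*Proof.* Order the nonzero $a_i$ with alternating signs. Then $h_0=0$, and $h_s\le\varepsilon(s+1)a^2$ for $s\ge1$. By Lemma 1, $h_s=\varepsilon$ both for $s=\lceil\ell^3/a^2\rceil\le2r$ and for $s=d$. Hence
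$$\rho=n^{o(1)}\Big(\frac{\varepsilon a^2}d+\frac{\varepsilon^2ra^2}d+\frac{\varepsilon r^2a^4}{d^2}\Big).\qquad\square$$

The three phases of Corollary 2 come from the first, second and fourth summands in (2). The last row of Corollary 1 comes from the third. So none of the four summands can be omitted.
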